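# A Short Proof of the Oracle Property of Penalized Generalized Estimating Equations

Claude

*Autonomous unpublished manuscript*

**Summary.** Wang, Zhou and Qu (2012) showed that the SCAD-penalized generalized estimating equations have an approximate solution with the oracle property. Their setting has $n$ independent clusters of fixed size, a diverging number of bounded covariates, $o(n^{1/3})$ nonzero coefficients, and an estimated, possibly misspecified, working correlation matrix. We give a short, self-contained proof of the whole theorem under its original conditions. A single second-moment bound for a scalar remainder yields the existence of the oracle root, its rate of convergence and its linear expansion. The proof needs no uniform approximation of a Jacobian matrix, no exponential inequality and no separate lemma for the estimated correlation. Changing one line shows that the exponential moment condition and the two polynomial restrictions on the number of covariates can be dropped, provided the mean function is smooth near the true parameter.

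**Key words:** diverging number of parameters; fixed point; GEE; longitudinal data; oracle property; variable selection.

## 1. Introduction

Longitudinal studies often record many covariates, of which few affect the response. The generalized estimating equations (GEE) of Liang and Zeger (1986) suit such data because they do not need a joint likelihood. Johnson, Lin and Zeng (2008) studied variable selection by penalized estimating functions. Wang, Zhou and Qu (2012) combined GEE with the SCAD penalty of Fan and Li (2001) and established the oracle property when the number of covariates diverges. Their Theorem 1 is the subject of this paper.

The usual route to such a result passes through the Jacobian of the estimating function. For unpenalized GEE with diverging dimension, Wang (2011) splits the Jacobian into three matrices, proves four approximation lemmas for the estimating function and its Jacobian, and then treats consistency and normality separately. The contraction arguments of Yuan and Jennrich (1998) and Kuchibhotla (2018) merge the last two steps, but take a uniform bound on the Jacobian as input. Gauss and Nagler (2026) develop a much more general theory using matrix concentration and chaining. Ma, Wang and Jiang (2025) treat weighted GEE with exponentially many covariates under exponential moment conditions. The closest recent work is Zhou and Zhang (2026). They obtain a sparse approximate solution for a prespecified working covariance, and handle an estimated covariance by sample splitting.

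Our proof rests on two observations. First, the error in the working correlation can be treated as finitely many extra arguments of the estimating function. One Taylor expansion in a fixed number of variables then covers both the regression coefficients and the correlation. Second, it suffices to bound the remainder of this expansion in one nonrandom direction at a time, which takes only a variance calculation and the Cauchy–Schwarz inequality (Lemma 1). Used in one direction, the bound gives normality. Summed over the coordinate directions, it gives existence and the rate.

The other ideas are not new. Solving on the true support and then checking the remaining coordinates is standard; see Fan and Lv (2011). Topological existence arguments for roots in growing dimension appear in Portnoy (1984) and Wang (2011). The first-order insensitivity of GEE to the working correlation goes back to Liang and Zeger (1986). Zhou and Zhang (2026) observed that a first-order bound suffices for the null coordinates, and we use a version of that bound.

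Sections 2 and 3 describe the model and the penalized equations. Section 4 states the results and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Generalized estimating equations

For $i=1,\dots,n$ we observe a response vector $Y_i\in\mathbb R^m$ and an $m\times p$ covariate matrix $X_i$ with rows $X_{ij}^T$. The cluster size $m$ is fixed, the covariates are treated as nonrandom, and the $Y_i$ are independent. Each $Y_{ij}$ has a canonical exponential family density $\exp\{y\theta-\psi(\theta)\}$ with respect to a fixed measure, where $\theta=X_{ij}^T\beta_0$. As in Wang et al. (2012), the dispersion is one. With $\mu=\dot\psi$, the mean of $Y_{ij}$ is $\mu(\theta)$ and its variance is $\dot\mu(\theta)$.

We apply $\mu$ and its derivatives to vectors componentwise, and write
$$
A_i(\beta)=\operatorname{diag}\{\dot\mu(X_i\beta)\},\qquad A_i=A_i(\beta_0),\qquad \epsilon_i=A_i^{-1/2}\{Y_i-\mu(X_i\beta_0)\}.
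$$
The $\epsilon_i$ have mean zero and a common covariance matrix $R_0$, the true correlation matrix. Given an estimated working correlation matrix $\widehat R$, which may depend on all the data, the GEE function is
$$
S_n(\beta)=n^{-1}\sum_{i=1}^n X_i^TA_i^{1/2}(\beta)\widehat R^{-1}A_i^{-1/2}(\beta)\{Y_i-\mu(X_i\beta)\}.
$$

The model is sparse: $\beta_0=(\beta_{0(1)}^T,0^T)^T$, where the $s\ge1$ entries of $\beta_{0(1)}$ are nonzero. Subscripts $(1)$ and $(2)$ denote the first $s$ and the last $p-s$ coordinates of a vector, and $Z_i$ consists of the first $s$ columns of $X_i$. For $u\in\mathbb R^s$, put $\beta_u=\beta_0+(u^T,0^T)^T$. The quantities $p$, $s$ and $\beta_0$ may depend on $n$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\infty$ for the maximum norm.

## 3. Penalized generalized estimating equations

For a tuning parameter $\lambda=\lambda_n>0$ and a constant $a>2$, the derivative of the SCAD penalty is
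$$
q_\lambda(t)=\lambda I(t\le\lambda)+\frac{(a\lambda-t)_+}{a-1}I(t>\lambda),\qquad t\ge0 .
$$
The penalized estimating functions are
$$
U_{nj}(\beta)=S_{nj}(\beta)-q_\lambda(|\beta_j|)\operatorname{sign}(\beta_j),\qquad j=1,\dots,p,
$$
with $\operatorname{sign}(0)=0$. They are discontinuous, so one asks for an approximate solution, in the sense of part (1) of Theorem 1. The only property of the penalty that we use is
$$
U_{nj}(\beta)=S_{nj}(\beta)\quad\text{whenever }\beta_j=0\text{ or }|\beta_j|\ge a\lambda. \tag{3.1}
$$

## 4. Asymptotic theory for high-dimensional penalized GEE

The conditions of Wang et al. (2012), in our notation, are as follows. All bounds are uniform in $i$, $j$ and $n$.

**(A1)** The entries of the $X_i$ are bounded.

**(A2)** The vector $\beta_0$ is an interior point of a compact parameter set.

**(A3)** The eigenvalues of $n^{-1}\sum_iX_i^TX_i$ are bounded away from $0$ and $\infty$.

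**(A4)** For a nonrandom positive definite matrix $\overline R$, we have $\|\widehat R^{-1}-\overline R^{-1}\|=O_p(\sqrt{s/n})$. The eigenvalues of $\overline R$ and $R_0$ are bounded away from $0$ and $\infty$.

**(A5)** (i) $E\|\epsilon_i\|^{2+\delta}$ is bounded for some $\delta>0$. (ii) $E\exp(c_0|\epsilon_{ij}|)$ is bounded for some $c_0>0$.

**(A6)** On the ball $\|\beta-\beta_0\|\le\Delta\sqrt{p/n}$, the values $\dot\mu(X_{ij}^T\beta)$ are bounded away from $0$ and $\infty$, and $\ddot\mu(X_{ij}^T\beta)$ and $\mu^{(3)}(X_{ij}^T\beta)$ are bounded.

**(A7)** We have $\lambda\to0$, $\min_{j\le s}|\beta_{0j}|/\lambda\to\infty$, $s^3=o(n)$, and
$$
\begin{aligned}
s^2(\log n)^4&=o(n\lambda^2), & (\log p)(\log n)^2&=o(n\lambda^2),\\
ps^4(\log n)^6&=o(n^2\lambda^2), & ps^3(\log n)^8&=o(n^2\lambda^4).
\end{aligned}
$$

*Remark 1.* We do not use (A2), and we use (A6) only in the following form.

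**(A6′)** For each fixed $\Delta>0$ and all large $n$, the bounds in (A6) hold on $\{\beta_u:\|u\|\le\Delta\sqrt{s/n}\}$, with constants that may depend on $\Delta$.

If (A6) is understood to hold for every fixed $\Delta$, then (A6′) is immediate because $s\le p$. Section A.4 shows that (A6′) also follows from the conditions above if (A6) is assumed for just one $\Delta$. Theorem 1 is thus proved under either reading.

Define
$$
\overline H_n=\sum_{i=1}^nZ_i^TA_i^{1/2}\overline R^{-1}A_i^{1/2}Z_i,\qquad
\overline M_n=\sum_{i=1}^nZ_i^TA_i^{1/2}\overline R^{-1}R_0\overline R^{-1}A_i^{1/2}Z_i .
$$

**Theorem 1** (Wang, Zhou and Qu, 2012). *Under (A1)–(A7), there is a sequence of random vectors $\widehat\beta\in\mathbb R^p$ with the following properties.*

1. *With probability tending to one, $U_{nj}(\widehat\beta)=0$ for all $j\le s$, and $|U_{nj}(\widehat\beta)|\le\lambda/\log n$ for all $j>s$.*
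2. *$P(\widehat\beta_{(2)}=0)\to1$.*
3. *For every nonrandom sequence of unit vectors $\alpha_n\in\mathbb R^s$,*
$$
\alpha_n^T\overline M_n^{-1/2}\overline H_n(\widehat\beta_{(1)}-\beta_{0(1)})\to N(0,1)\quad\text{in distribution.}
$$

The proof also gives $\|\widehat\beta-\beta_0\|=O_p(\sqrt{s/n})$. Once (A6′) is available, $p$ and (A5)(ii) enter through a single inequality. Replacing that inequality gives the next result.

**Theorem 2.** *Retain the independence and the first two moments specified in Section 2, with $\mu$ three times continuously differentiable, but do not assume an exponential family. Assume (A1), (A4), (A5)(i), (A6′), and (A3) with $Z_i$ in place of $X_i$. If*
$$
s^3=o(n),\qquad \min_{j\le s}|\beta_{0j}|/\lambda\to\infty,\qquad (s+\log p)(\log n)^2=o(n\lambda^2), \tag{4.1}
$$
*then all conclusions of Theorem 1 hold.*

*Remark 2.* Condition (A7) implies (4.1). Condition (A3) forces $p\le mn$, whereas Theorem 2 allows $\log p$ to grow as a power of $n$. Such growth is already allowed in the related settings of Ma et al. (2025) and Zhou and Zhang (2026). Here it is obtained with $2+\delta$ moments and without sample splitting.

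## 5. Discussions

The proof is short because it never has to show that a random $s\times s$ matrix is close to its mean. Lemma 1 replaces the four approximation lemmas of Wang (2011), namely Lemmas 3.1 and 3.3–3.5, and no result on unpenalized GEE is quoted. Our comparisons with earlier proofs rest on the main texts of the cited papers. We have not examined their supplements or appendices, including the online supplement of Wang et al. (2012).

Like the original theorem, both results are existence statements for a nonrandom $\lambda$. They do not show that a particular algorithm finds the solution, and they take the rate in (A4) as an assumption. We do not claim that $s^3=o(n)$ is necessary.

## Appendix: Proofs

The letter $C$ denotes constants that may depend on a fixed $\Delta$, but not on $i$ or $n$. Put
$$
H=\overline H_n/n,\qquad M=\overline M_n/n,\qquad \widehat\Gamma=\widehat R^{-1}-\overline R^{-1},\qquad w_i=1+\|\epsilon_i\|,
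$$
$$
\xi=n^{-1}\sum_{i=1}^nX_i^TA_i^{1/2}\overline R^{-1}\epsilon_i .
$$
The eigenvalue bounds in (A3) pass to the principal submatrix $n^{-1}\sum_iZ_i^TZ_i$. By (A4) and (A6′), the eigenvalues of $H$ and $M$ are therefore bounded away from $0$ and $\infty$. Also $Ew_i^2\le C$ and
$$
E\|\xi_{(1)}\|^2=\operatorname{tr}(M)/n\le Cs/n. \tag{1}
$$

### A.1 *One expansion and one inequality*

Let $\theta_i=X_i\beta_0$ and $D(\theta)=\operatorname{diag}\{\dot\mu(\theta)\}^{1/2}$. Regard $z=(t,\Gamma)\in\mathbb R^m\times\mathbb R^{m\times m}$ as a vector of fixed length $m+m^2$, and define
$$
W_i(z)=D(\theta_i+t)(\overline R^{-1}+\Gamma)D(\theta_i+t)^{-1},\qquad
g_i(z)=W_i(z)\{Y_i-\mu(\theta_i+t)\}.
$$
The function $W_i$ is nonrandom. For $\eta=(u,\Gamma)\in\mathbb R^s\times\mathbb R^{m\times m}$, define the linear map $L_i\eta=(Z_iu,\Gamma)$. Then
$$
S_n(\beta_u)=n^{-1}\sum_iX_i^Tg_i\{L_i(u,\widehat\Gamma)\},\qquad \xi=n^{-1}\sum_iX_i^Tg_i(0), \tag{2}
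$$
and (A1) and (A3) give
$$
\|L_i\|^2\le Cs,\qquad n^{-1}\sum_i\|L_i\eta\|^2\le C\|\eta\|^2. \tag{3}
$$

Let $K(\Delta)$ be the set of $\eta$ for which $\|u\|$ and $\|\Gamma\|$ are both at most $\Delta\sqrt{s/n}$. On the convex set $L_iK(\Delta)$ we have $\|z\|\le Cs/\sqrt n\le C$. For large $n$, (A6′) shows that on this set $W_i$ is bounded, the first two derivatives of $W_i$ and of $\mu(\theta_i+t)$ are bounded, and $\|Y_i-\mu(\theta_i+t)\|\le Cw_i$. Hence the first two derivatives of $g_i$ are bounded by $Cw_i$. For $z\in L_iK(\Delta)$, Taylor's theorem gives
$$
\|g_i(z)-g_i(0)\|\le Cw_i\|z\|, \tag{4}
$$
$$
g_i(z)=g_i(0)-A_i^{1/2}\overline R^{-1}A_i^{1/2}t+N_iz+h_i(z),\qquad \|h_i(z)\|\le Cw_i\|z\|^2. \tag{5}
$$
The two linear terms in (5) come from the product rule. The first is $-W_i(0)A_it$. In the second, the $k$th column of $N_i$ is $(\partial W_i/\partial z_k)(0)A_i^{1/2}\epsilon_i$. Thus the $N_i$ are independent, $EN_i=0$ and $E\|N_i\|^2\le C$.

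Substituting (5) into (2), we obtain, whenever $(u,\widehat\Gamma)\in K(\Delta)$,
$$
S_{n(1)}(\beta_u)=\xi_{(1)}-Hu+\rho(u,\widehat\Gamma),\qquad
\rho(\eta)=n^{-1}\sum_iZ_i^T\{N_iL_i\eta+h_i(L_i\eta)\}. \tag{6}
$$

**Lemma 1.** *For each $\Delta>0$ there are $C_\Delta$ and $n_\Delta$ such that, for $n\ge n_\Delta$ and every nonrandom unit vector $v\in\mathbb R^s$,*
$$
E\sup_{\eta\in K(\Delta)}|v^T\rho(\eta)|^2\le C_\Delta\, s^3/n^2 .
$$

*Proof.* Take $n_\Delta$ so large that the bounds in (A6′) hold for $n\ge n_\Delta$. Apply the Cauchy–Schwarz inequality to each of the two parts of $\rho$:
$$
|v^T\rho(\eta)|^2\le2\|\eta\|^2\Big\|n^{-1}\sum_iL_i^TN_i^TZ_iv\Big\|^2
+C\Big(n^{-1}\sum_i\|L_i\eta\|^4\Big)\Big(n^{-1}\sum_iw_i^2\|Z_iv\|^2\Big).
$$
In each product, the first factor is nonrandom and the second is free of $\eta$. On $K(\Delta)$, by (3), the first factors satisfy
$$
\|\eta\|^2\le Cs/n,\qquad n^{-1}\sum_i\|L_i\eta\|^4\le Cs\|\eta\|^4\le Cs^3/n^2 .
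$$
Since the $N_i$ are independent and centered, and $n^{-1}\sum_i\|Z_iv\|^2\le C$, the second factors satisfy
$$
E\Big\|n^{-1}\sum_iL_i^TN_i^TZ_iv\Big\|^2\le\frac{Cs}{n^2}\sum_i\|Z_iv\|^2\le\frac{Cs}{n},
\qquad E\Big(n^{-1}\sum_iw_i^2\|Z_iv\|^2\Big)\le C .
$$
The expected supremum is therefore at most $C(s^2+s^3)/n^2$. $\square$

### A.2 *Proof of Theorem 1*

Since $s^3/n\to0$, we can choose $\Delta_n\to\infty$ so slowly that $n\ge n_{\Delta_n}$ for large $n$ and $C_{\Delta_n}s^3/n\to0$. On $K_n=K(\Delta_n)$ the bound in Lemma 1 is then $o(1/n)$, uniformly in the unit vector $v$. Apply it to any bounded nonrandom sequence $v_n$, and also sum it over the $s$ coordinate vectors. Markov's inequality gives
$$
\sup_{\eta\in K_n}|v_n^T\rho(\eta)|=o_p(n^{-1/2}),\qquad
\sup_{\eta\in K_n}\|\rho(\eta)\|=o_p(\sqrt{s/n}). \tag{7}
$$

*Step 1: existence and sparsity.* Let $r_n=\Delta_n\sqrt{s/n}$, and consider the continuous map
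$$
T(u)=u+H^{-1}S_{n(1)}(\beta_u)
$$
on the ball $\|u\|\le r_n$. By (A4), $\|\widehat\Gamma\|\le r_n$ with probability tending to one. On that event, (6) gives $T(u)=H^{-1}\{\xi_{(1)}+\rho(u,\widehat\Gamma)\}$. By (1) and (7),
$$
\sup_{\|u\|\le r_n}\|T(u)\|=O_p(\sqrt{s/n})=o_p(r_n).
$$
So, with probability tending to one, $T$ maps the ball into itself. By Brouwer's theorem it then has a fixed point, which is a zero of $u\mapsto S_{n(1)}(\beta_u)$.

Let $\widehat u$ be a measurable minimizer of $\|S_{n(1)}(\beta_u)\|$ over the ball. One exists because a function that is measurable in the data and continuous on a compact Euclidean parameter set has a measurable minimizer (Jennrich, 1969, Lemma 2). Set $\widehat\beta=\beta_{\widehat u}$ and $\widehat\eta=(\widehat u,\widehat\Gamma)$. Part (2) holds by construction. With probability tending to one, $\widehat\eta\in K_n$ and $\widehat u=T(\widehat u)$, so that
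$$
S_{n(1)}(\widehat\beta)=0,\qquad H\widehat u=\xi_{(1)}+\rho(\widehat\eta). \tag{8}
$$
The bound on $T$ and (A4) also give $\|\widehat\eta\|=O_p(\sqrt{s/n})$.

*Step 2: the penalized equations.* Condition (A7) gives $\sqrt{s/n}=o(\lambda/\log n)$, so $\|\widehat u\|=o_p(\lambda)$. Since $\min_{j\le s}|\beta_{0j}|/\lambda\to\infty$, we have $\min_{j\le s}|\widehat\beta_j|\ge a\lambda$ with probability tending to one. On that event $U_n(\widehat\beta)=S_n(\widehat\beta)$ by (3.1), and (8) proves part (1) for $j\le s$.

For the other coordinates, fix $\Delta$. On the event $\widehat\eta\in K(\Delta)$, (A1), (2)–(4) and the Cauchy–Schwarz inequality give
$$
\|S_n(\widehat\beta)-\xi\|_\infty\le Cn^{-1}\sum_iw_i\|L_i\widehat\eta\|
\le C\Big(n^{-1}\sum_iw_i^2\Big)^{1/2}\|\widehat\eta\| .
$$
Taking $\Delta$ large makes the probability of this event arbitrarily close to one for all large $n$. Hence
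$$
\|S_n(\widehat\beta)-\xi\|_\infty=O_p(\sqrt{s/n})=o_p(\lambda/\log n).
$$
Each $\xi_j$ is an average of $n$ independent centered variables, whose fourth moments are bounded by (A5)(ii). Expanding the fourth power gives $E\xi_j^4\le Cn^{-2}$. By Markov's inequality and the last condition in (A7),
$$
P\Big(\|\xi\|_\infty>\frac{\lambda}{2\log n}\Big)\le\frac{Cp(\log n)^4}{n^2\lambda^4}\to0 . \tag{9}
$$
This completes the proof of part (1).

*Step 3: normality.* The vectors $v_n=M^{-1/2}\alpha_n$ are nonrandom and bounded. By (8) and (7),
$$
\alpha_n^T\overline M_n^{-1/2}\overline H_n\widehat u=\sqrt n\,v_n^TH\widehat u=n^{-1/2}\sum_i\zeta_i+o_p(1),
\qquad \zeta_i=v_n^TZ_i^TA_i^{1/2}\overline R^{-1}\epsilon_i .
$$
The $\zeta_i$ are independent and centered, and $n^{-1}\sum_iE\zeta_i^2=v_n^TMv_n=1$. Since $\|Z_iv_n\|\le C\sqrt s$, (A5)(i) gives
$$
n^{-1-\delta/2}\sum_iE|\zeta_i|^{2+\delta}\le C(s/n)^{\delta/2}\,n^{-1}\sum_i\|Z_iv_n\|^2\to0 .
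$$
Lyapunov's central limit theorem proves part (3). $\square$

### A.3 *Proof of Theorem 2*

Apart from (9) and the fourth-moment bound leading to it, the argument above uses only the assumptions of Theorem 2. In particular, $\sqrt{s/n}=o(\lambda/\log n)$ follows from (4.1).

Nemirovski's inequality (see Dümbgen et al., 2010) states that there is a universal constant $\kappa$ such that independent, centered, square-integrable random vectors $V_i\in\mathbb R^p$ satisfy
$$
E\Big\|\sum_iV_i\Big\|_\infty^2\le\kappa\log(2p)\sum_iE\|V_i\|_\infty^2 .
$$
Take $V_i=X_i^TA_i^{1/2}\overline R^{-1}\epsilon_i$, for which $\|V_i\|_\infty\le C\|\epsilon_i\|$. By (4.1),
$$
E\|\xi\|_\infty^2\le C\log(2p)/n=o\{\lambda^2/(\log n)^2\},
$$
so the probability in (9) again tends to zero. $\square$

### A.4 *The constant in (A6)*

This section is needed only if (A6) is assumed for a single $\Delta$. Fix $i$ and $j$, and put $\theta=X_{ij}^T\beta_0$ and $e=Y_{ij}-\mu(\theta)$. By (A5)(ii) and (A6) at $\beta_0$, there is a constant $c>0$ for which $E\exp(2c|e|)$ is uniformly bounded. Hence $F(\tau)=E\exp(\tau e)$ and its first four derivatives are uniformly bounded on $|\tau|\le c$. Also $F\ge1$ by Jensen's inequality.

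In the exponential family,
$$
\log F(\tau)=\psi(\theta+\tau)-\psi(\theta)-\tau\mu(\theta).
$$
Differentiating two, three and four times shows that $\dot\mu$, $\ddot\mu$ and $\mu^{(3)}$ are uniformly bounded on $[\theta-c,\theta+c]$. Since $\dot\mu(\theta)$ is bounded away from zero and $\ddot\mu$ is bounded, we can decrease $c$ so that $\dot\mu$ is bounded away from zero on this interval. Finally, for fixed $\Delta$ and $\|u\|\le\Delta\sqrt{s/n}$,
$$
|X_{ij}^T(\beta_u-\beta_0)|\le Cs/\sqrt n\to0 .
$$
This proves (A6′). $\square$
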